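# THE W-MAPPING OF AN INFINITE FAMILY OF STRICT PSEUDO-CONTRACTIONS AS ITS WEIGHTS TEND TO ONE: A SQUARE-ROOT GAP CONDITION AND A POINTWISE ERGODIC THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Shimoji–Takahashi W-mapping in a Hilbert space as its weights tend to one. For a constant weight, it converges strongly to the metric projection onto the common fixed point set if that set is nonempty, the generating mappings are uniformly averaged, and each of them occurs within distance $o(\sqrt k)$ of most positions $k$. This condition exactly describes the sets of positions on which Browder's theorem survives every insertion of firmly nonexpansive mappings that fix the solutions. For finitely many averaged mappings in finite dimension, the exact condition is that the gaps are $o(k)$. For two or more merely nonexpansive mappings, no ordering guarantees convergence to the projection. Nevertheless, we prove that the limit exists almost surely for every stationary sequence of nonexpansive self-mappings of a bounded closed convex set in a separable Hilbert space, with no common fixed point assumed. On a compact convex set it exists for every normal ordering. We apply the results to a split equilibrium problem with a self-adaptive step size.

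**Keywords.** Browder's theorem; Random ergodic theorem; Split equilibrium problem; Strict pseudo-contraction; W-mapping.

## 1. INTRODUCTION

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T$. Given $T_1,T_2,\dots:C\to C$, weights $\zeta_k\in[0,1)$ and $x\in C$, put

$$u_{n+1}=x,\qquad u_k=(1-\zeta_k)x+\zeta_kT_ku_{k+1}\quad(k=n,\dots,1),\qquad W_nx=u_1. \tag{1.1}$$

In 2001, Shimoji and Takahashi [1] treated nonexpansive $T_k$ with a common fixed point and weights $0<\zeta_k\le b<1$. They proved that $W=\lim_nW_n$ exists and that $F(W)=\bigcap_kF(T_k)$. In 2011, Wang [2] applied the construction to $\kappa_j$-strict pseudo-contractions $S_j$ through the relaxations

$$S_j'=t_jI+(1-t_j)S_j,\qquad t_j\in[\kappa_j,1).$$

In 2021, Alakoya, Owolabi and Mewomo [3] combined Wang's mapping with a split equilibrium problem in the scheme

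$$\begin{aligned} w_n&=x_n+\theta_n(x_n-x_{n-1}),\\ z_n&=T^{F_1}_{r_n}\big(w_n+\gamma_nA^*(T^{F_2}_{s_n}-I)Aw_n\big),\\ x_{n+1}&=\alpha_n\gamma f(x_n)+(I-\alpha_nD)\big[(1-\beta_n)z_n+\beta_nW_nz_n\big],\end{aligned}$$

where the step size $\gamma_n$ is self-adaptive. Here $W_n$ only encodes constraints, and the outer viscosity step selects a solution. However, every level of (1.1) already contains an anchor term. If $T_k\equiv T$ and $\zeta_k\equiv\zeta$, then $u=Wx$ solves $u=(1-\zeta)x+\zeta Tu$, and Browder's theorem [4] gives $Wx\to P_{F(T)}x$ as $\zeta\uparrow1$. This leads to the following question.

*What happens to the W-mapping of a family of mappings when the bound $b<1$ is removed and the weights tend to one? Can it select the solution by itself?*

We have not found this question in the literature. The recent preprint [5] allows variable weights inside an outer viscosity iteration, and relates the existence of $W$ to the vanishing of their product. Read from the inside out, (1.1) is a Halpern iteration that takes the mappings in reverse order. The theorems known to us for such iterations with a deterministic order use cycles or bounded gaps [6, 7, 8]. Growing gaps have been used without an anchor [9], but then no particular solution is selected.

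The answer depends on the order of the mappings. It also separates the cases $t_j>\kappa_j$ and $t_j=\kappa_j$, which [2, 3] treat alike.

1. For uniformly strongly quasi-nonexpansive demiclosed mappings with a common fixed point and a constant weight, the limit is the metric projection if each mapping occurs within $o(\sqrt k)$ of most positions $k$ (Theorem 3.1). This condition is exact for one mapping among arbitrary firmly nonexpansive insertions that fix its fixed points (Theorem 3.2).
2. For finitely many averaged mappings in finite dimension, an ordering always yields the projection if and only if its gaps are $o(k)$ (Theorem 3.3).
3. If $t_j=\kappa_j$, no ordering of two or more mappings always yields the projection (Example 5.2). Still, on a bounded set in a separable space, the limit exists almost surely for every stationary sequence of nonexpansive mappings, even without a common fixed point (Theorem 3.4). On a compact set, a single normal ordering works for all families (Theorem 3.5).

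Theorem 3.4 is a nonlinear random ergodic theorem. For linear mappings it goes back to Kakutani [10] and Beck and Schwartz [11]. For positively homogeneous mappings and Cesàro weights, convergence follows from Karlsson and Margulis [12]. Wittmann [13] proved a pointwise theorem for order preserving operators on scalar functions, while Krengel [14] showed that ordinary averages of nonlinear iterates can fail to converge almost everywhere. Theorem 3.4 needs no linearity, homogeneity or order structure.

## 2. PRELIMINARIES

For a nonempty closed convex set $K$, the point $p=P_Kx$ satisfies $\langle x-p,y-p\rangle\le0$ for all $y\in K$. We also use

$$\|y+z\|^2\le\|y\|^2+2\langle z,y+z\rangle. \tag{2.1}$$

**Definition 2.1.** For $T:C\to C$, consider the inequality

$$\|Ty-Tz\|^2\le\|y-z\|^2-c\,\|(I-T)y-(I-T)z\|^2. \tag{2.2}$$

If it holds for all $y,z\in C$, then $T$ is a *$\kappa$-strict pseudo-contraction* when $c=-\kappa\in(-1,0]$, *averaged* when $c>0$, and *firmly nonexpansive* when $c=1$. If $c>0$, $F(T)\ne\emptyset$ and (2.2) holds for $y\in C$ and $z\in F(T)$, then $T$ is *$c$-strongly quasi-nonexpansive*. In this case $F(T)$ is closed and convex.

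Expanding the square shows that $S_j'$ satisfies (2.2) with

$$c_j=\frac{t_j-\kappa_j}{1-t_j}. \tag{2.3}$$

For the weights in (1.1), set $\pi_0=1$, $\pi_k=\zeta_1\cdots\zeta_k$ and $a_k=\pi_{k-1}-\pi_k$. If some weight is zero, we take all later weights to be zero.

Suppose that the $T_k$ are nonexpansive, $\pi_n\to0$, and $C$ is bounded. Increasing the depth beyond $n$ changes $u_k$ by at most $\zeta_k\cdots\zeta_n\operatorname{diam}C$. Hence every $u_k$ has a limit. The limits satisfy the recursion in (1.1) for all $k$, and $Wx:=u_1$ is nonexpansive in $x$. We call this the case $n=\infty$. It is also available for unbounded $C$ if there is a common fixed point $p$, since $C\cap\overline B(p,\|x-p\|)$ is invariant.

For a constant weight $\zeta$ we write $W_{n,\zeta}$ and $W_\zeta=W_{\infty,\zeta}$, and we put $\alpha=1-\zeta$. An *ordering* of a family $\{R_j\}$ is a sequence of indices $\omega=(\omega_k)$; it generates $T_k=R_{\omega_k}$.

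**Definition 2.2.** A nonempty set $E\subset\mathbb N$ is *root-dense* if, for every $\varepsilon>0$,

$$\#\{k\le N:\operatorname{dist}(k,E)>\varepsilon\sqrt N\}=o(N).$$

**Definition 2.3.** The weights are *monotone* if $a_1\ge a_2\ge\cdots$ and $\sum_ka_k=1$.

Constant weights are monotone. So are the *Cesàro weights* $\zeta_k=(n-k)/(n-k+1)$, $k\le n$, for which $a_1=\dots=a_n=1/n$.

**Lemma 2.1** ([4]). *Let $T$ be a nonexpansive self-mapping of a nonempty bounded closed convex subset $K$ of a Hilbert space, and let $x\in K$. Then $F(T)\neq\emptyset$, and the solution of $b=(1-\eta)x+\eta Tb$ converges strongly to $P_{F(T)}x$ as $\eta\uparrow1$.*

**Lemma 2.2** ([15]). *If $T:C\to C$ is nonexpansive, then $I-T$ is demiclosed at zero: $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$ imply $Ty=y$.*

**Lemma 2.3** (Birkhoff). *Let $\sigma$ preserve a probability measure, and let $g$ be integrable. Then $N^{-1}\sum_{k<N}g(\sigma^k\xi)$ converges almost everywhere to $\mathbb E[g\mid\mathcal I](\xi)$, where $\mathcal I$ is the $\sigma$-field of invariant sets.*

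## 3. MAIN RESULTS

Write $\Gamma=\bigcap_kF(T_k)$. Our first theorem uses the following conditions.

- **(C1)** $\Gamma\ne\emptyset$, and there is one $c>0$ for which every $T_k$ is $c$-strongly quasi-nonexpansive.
- **(C2)** There are finitely or countably many mappings $R_j$ such that $\bigcap_jF(R_j)=\Gamma$, each $I-R_j$ is demiclosed at zero, and each set $E_j=\{k:T_k=R_j\}$ is root-dense.

We begin with three lemmas.

**Lemma 3.1.** *Let $\{u_k\}$ be given by (1.1), and let points $p_k$ satisfy $\|T_ku_{k+1}-p_k\|\le\|u_{k+1}-p_{k+1}\|$. Then*

$$\|u_1-p_1\|^2\le2\sum_{k\le n}a_k\langle x-p_k,u_k-p_k\rangle+\pi_n\|u_{n+1}-p_{n+1}\|^2.$$

*For $n=\infty$ and bounded $\{p_k\}$, the last term is absent.*

*Proof.* We have $u_k-p_k=\zeta_k(T_ku_{k+1}-p_k)+(1-\zeta_k)(x-p_k)$. By (2.1) and $\zeta_k^2\le\zeta_k$,

$$\|u_k-p_k\|^2\le\zeta_k\|u_{k+1}-p_{k+1}\|^2+2(1-\zeta_k)\langle x-p_k,u_k-p_k\rangle.$$

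Multiply by $\pi_{k-1}$ and sum. $\square$

The next lemma is a uniform form of the argument used for unrestricted products in [16, 17].

**Lemma 3.2.** *Let $\dim H<\infty$, let $R_1,\dots,R_m:C\to C$ be averaged with a common fixed point $p$, and let $B=C\cap\overline B(p,\rho)$. For every nonempty $J\subset\{1,\dots,m\}$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $y_0\in B$, $y_i=R_{j_i}y_{i-1}$ for $1\le i\le s$, $\{j_1,\dots,j_s\}=J$ and*

$$\|y_0-p\|^2-\|y_s-p\|^2\le\delta,$$

*then all $y_i$ lie within $\varepsilon$ of a single point of $\Gamma_J=\bigcap_{j\in J}F(R_j)$.*

*Proof.* Let $c>0$ be a common constant in (2.2). We use induction on $|J|$. By compactness, there is $\varepsilon'>0$ such that every $y\in B$ with $\max_{j\in J}\|y-R_jy\|\le5\varepsilon'$ lies within $\varepsilon$ of $\Gamma_J$. Choose $\delta\le c\varepsilon'^2$ that works, with tolerance $\varepsilon'$, for all nonempty proper subsets of $J$.

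By (2.2), each step of the orbit has length at most $\varepsilon'$. Let $i_0$ be the first index by which all elements of $J$ have occurred. The points $y_0,\dots,y_{i_0-1}$ form a set of diameter at most $2\varepsilon'$, by the induction hypothesis or because $i_0=1$. For $j\in J$, take $i\le i_0$ with $j_i=j$. Then

$$\|y_0-R_jy_0\|\le2\|y_0-y_{i-1}\|+\|y_{i-1}-y_i\|\le5\varepsilon'.$$

Hence $\|y_0-q\|\le\varepsilon$ for some $q\in\Gamma_J$. The distance $\|y_i-q\|$ does not increase with $i$. $\square$

The third lemma compares $W$ with a W-mapping of fixed weight. For a single mapping, this kind of comparison is due to Reich [18] and to Shioji and Takahashi [19].

**Lemma 3.3.** *Let $C$ be bounded, let the $T_k$ be nonexpansive, and let $p_k\in C$ satisfy $p_k=T_kp_{k+1}$ for all $k$. Fix $x\in C$. Let $\{b_k^\eta\}$ be the sequence (1.1) with $n=\infty$ and constant weight $\eta\in(0,1)$, and put*

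$$\Delta(\eta)=\limsup_{N\to\infty}\frac1N\sum_{k\le N}\|b^\eta_k-p_k\|.$$

*If $\inf_\eta\Delta(\eta)=0$, then $Wx\to p_1$ as $a_1\to0$ through monotone weights.*

*Proof.* Let $D=\operatorname{diam}C$. Fix $\eta$, and write $b_k=b_k^\eta$ and $\mu=(1-\eta)/\eta$. Let $\{u_k\}$ correspond to monotone weights, and put $d_k=u_k-b_k$.

Since $T_kb_{k+1}=b_k-\mu(x-b_k)$ and $\|u_k-T_ku_{k+1}\|\le(1-\zeta_k)D$, we have

$$\|d_k+\mu(x-b_k)\|=\|u_k-T_kb_{k+1}\|\le\|d_{k+1}\|+(1-\zeta_k)D.$$

Squaring gives

$$2\mu\langle x-b_k,d_k\rangle\le\|d_{k+1}\|^2-\|d_k\|^2+3(1-\zeta_k)D^2. \tag{3.1}$$

Because $\{a_k\}$ is nonincreasing, summation by parts yields

$$\sum_ka_k\big(\|d_{k+1}\|^2-\|d_k\|^2\big)\le a_1D^2.$$

Whenever $\pi_{k-1}>0$, we have $1-\zeta_k=a_k/\pi_{k-1}\le\sqrt{a_1/\pi_{k-1}}$. Therefore

$$\sum_ka_k(1-\zeta_k)\le\sqrt{a_1}\sum_{\pi_{k-1}>0}\frac{\pi_{k-1}-\pi_k}{\sqrt{\pi_{k-1}}}\le\sqrt{a_1}\int_0^1\frac{ds}{\sqrt s}=2\sqrt{a_1}.$$

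So (3.1) implies $2\mu\sum_ka_k\langle x-b_k,d_k\rangle\le7D^2\sqrt{a_1}$. Moreover,

$$\langle x-p_k,u_k-p_k\rangle\le\langle x-b_k,d_k\rangle+2D\|b_k-p_k\|.$$

Lemma 3.1 now gives

$$\|Wx-p_1\|^2\le\frac{7D^2\sqrt{a_1}}{\mu}+4D\sum_ka_k\|b_k-p_k\|. \tag{3.2}$$

The last sum is a convex combination of the averages $N^{-1}\sum_{k\le N}\|b_k-p_k\|$, with coefficients $N(a_N-a_{N+1})$. The coefficients with $N\le N_0$ add up to at most $N_0a_1$. Hence

$$\limsup_{a_1\to0}\|Wx-p_1\|^2\le4D\Delta(\eta).$$

Take the infimum over $\eta$. $\square$

We now prove the extension of Browder's theorem.

**Theorem 3.1.** *Assume (C1) and (C2). Then, for every $x\in C$, $W_{n,\zeta}x\to P_\Gamma x$ strongly as $\zeta\uparrow1$ and $\zeta^n\to0$. If the $T_k$ are nonexpansive, then also $W_\zeta x\to P_\Gamma x$.*

*Proof.* Put $p=P_\Gamma x$, $\rho=\|x-p\|$ and $g_k=u_{k+1}-T_ku_{k+1}$. We allow $n=\infty$ in the nonexpansive case. All the points $u_k$ and $T_ku_{k+1}$ lie in $\overline B(p,\rho)$, so

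$$\|u_k-u_{k+1}\|\le\|g_k\|+2\alpha\rho. \tag{3.3}$$

By convexity and (C1),

$$\|u_k-p\|^2\le\alpha\rho^2+\zeta\|u_{k+1}-p\|^2-c\zeta\|g_k\|^2.$$

Multiplying by $\zeta^{k-1}$ and summing, we get

$$c\sum_{k\le n}\zeta^k\|g_k\|^2\le\rho^2. \tag{3.4}$$

Lemma 3.1 with $p_k\equiv p$ gives

$$\|u_1-p\|^2\le2\alpha\sum_{k\le n}\zeta^{k-1}\langle x-p,u_k-p\rangle+\zeta^n\rho^2. \tag{3.5}$$

Fix $\varepsilon>0$. Repeating members if necessary, we index the $R_j$ by $\mathbb N$. We claim that there are $m\in\mathbb N$ and $\delta>0$ with the following property:

$(*)$ If $y\in C\cap\overline B(p,\rho)$, and for each $j\le m$ some $v_j\in C$ satisfies $\|y-v_j\|\le\delta$ and $\|v_j-R_jv_j\|\le\delta$, then $\langle x-p,y-p\rangle\le\varepsilon$.

Otherwise, take a counterexample $y_m$ with $\delta=1/m$ for each $m$. By demiclosedness, a weak cluster point $y$ of $\{y_m\}$ belongs to every $F(R_j)$, hence to $\Gamma$. But $\langle x-p,y-p\rangle\ge\varepsilon$, which contradicts $p=P_\Gamma x$.

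Fix $L\ge1$ and $\eta\in(0,1)$, and put $N=\lfloor L/\alpha\rfloor$ and $\ell=\lfloor\eta\sqrt N\rfloor$. Since $\zeta^{2N}\to e^{-2L}$ and $\zeta^n\to0$, we eventually have $n\ge2N$. By (3.4), we then eventually have

$$\sum_{l\le2N}\|g_l\|^2\le K:=2\rho^2e^{2L}/c.$$

For $k\le N$, let $s_k=\sum_{|l-k|\le\ell}\|g_l\|$. The Cauchy–Schwarz inequality gives $\sum_{k\le N}s_k^2\le(2\ell+1)^2K$.

Call $k\le N$ *good* if $s_k\le\delta/2$ and $\operatorname{dist}(k,E_j)\le\ell$ for all $j\le m$. By the last estimate and root-density, the number of other $k\le N$ is at most

$$\big(16\eta^2K/\delta^2+o(1)\big)N.$$

Let $k$ be good and $j\le m$. Choose $l\in E_j$ with $|l-k|\le\ell$, and put $v_j=u_{l+1}$. Then $\|v_j-R_jv_j\|=\|g_l\|\le\delta$. By (3.3), for $\zeta$ close to $1$,

$$\|u_k-v_j\|\le s_k+2\alpha\rho(\ell+1)\le\delta.$$

Thus $(*)$ applies to $u_k$. In (3.5), we bound the inner product by $\varepsilon$ for good $k$ and by $\rho^2$ for all other $k$. This gives

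$$\limsup\|u_1-p\|^2\le2\varepsilon+2\rho^2\big(16L\eta^2K/\delta^2+e^{-L}\big).$$

Let $\eta\to0$, then $L\to\infty$, and then $\varepsilon\to0$. $\square$

The next theorem shows that root-density is the exact condition. Its counterexample uses the familiar device of turning a vector with little loss by many projections onto nearby lines; compare [20].

**Theorem 3.2.** *For a nonempty set $E\subset\mathbb N$, the following are equivalent.*

*(a) $E$ is root-dense.*

*(b) Whenever $T_k$ are firmly nonexpansive self-mappings of a closed convex subset $C$ of a Hilbert space, $T_k=R$ for all $k\in E$, and $\emptyset\ne F(R)\subset F(T_k)$ for all $k$, we have $W_\zeta x\to P_{F(R)}x$ strongly for all $x\in C$.*

*If (a) fails, then (b) fails in $\ell^2$, with $R$ a diagonal operator and every other $T_k$ an orthogonal projection.*

*Proof.* Theorem 3.1 and Lemma 2.2 show that (a) implies (b).

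Suppose that (a) fails. Then there are $\varepsilon,\delta>0$ and infinitely many $N$ for which at least $\delta N$ integers $k\le N$ satisfy $\operatorname{dist}(k,E)>\varepsilon\sqrt N$. Put $N_0=0$, and choose such values $2\le N_1<N_2<\cdots$ with

$$\varepsilon\sqrt{N_l}\ge2,\qquad N_{l-1}+1+\varepsilon\sqrt{N_l}\le\delta N_l/2.$$

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Define $Re_0=0$ and $Re_l=\lambda_le_l$ for $l\ge1$, where $\lambda_l=1-1/(2N_l)$. Then $R$ is firmly nonexpansive and $F(R)=\{0\}$. For $N_{l-1}<k\le N_l$, put

$$\theta_k=\frac\pi2\min\Big\{1,\frac{\operatorname{dist}(k,E\cup\{N_{l-1}+1\})}{\varepsilon\sqrt{N_l}}\Big\},\qquad v_k=\cos\theta_k\,e_l+\sin\theta_k\,e_0.$$

Set $T_k=R$ for $k\in E$. For $k\notin E$, let $T_k$ be the orthogonal projection onto the closed span of $v_k$ and all $e_j$ with $j\notin\{0,l\}$. Every $T_k$ is self-adjoint and has a nonnegative matrix. By linearity,

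$$\langle W_\zeta e_0,e_l\rangle=\alpha\sum_{k\ge0}\zeta^k\langle e_0,T_k\cdots T_1e_l\rangle, \tag{3.6}$$

and all terms of this sum are nonnegative.

For $k\le N_{l-1}+1$, the vector $T_ke_l$ is $e_l$ or $\lambda_le_l$. Also $v_{N_{l-1}+1}=e_l$. For $N_{l-1}+1<k\le N_l$,

$$T_kv_{k-1}=\begin{cases}\cos(\theta_k-\theta_{k-1})\,v_k,&k\notin E,\\ \lambda_l\cos(\theta_k-\theta_{k-1})\,v_k,&k\in E,\end{cases}$$

where the second case uses $\theta_k=0$ and $Re_0=0$. Now $|\theta_k-\theta_{k-1}|\le\pi/(2\varepsilon\sqrt{N_l})\le1$, and $\cos s\ge e^{-s^2}$ for $|s|\le1$. Hence, for $N_{l-1}<k\le N_l$,

$$T_k\cdots T_1e_l=m_kv_k,\qquad m_k\ge\lambda_l^{N_l}e^{-\pi^2/(4\varepsilon^2)}\ge\tfrac12e^{-\pi^2/(4\varepsilon^2)}.$$

At least $\delta N_l/2$ of these $k$ have $\theta_k=\pi/2$, that is, $v_k=e_0$. Take $\zeta=1-1/N_l$, so that $\zeta^{N_l}\ge1/4$. Then (3.6) gives

$$\|W_\zeta e_0\|\ge\frac{\delta}{16}e^{-\pi^2/(4\varepsilon^2)}\qquad\text{for every }l.$$

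Since $P_{F(R)}e_0=0$, statement (b) fails. $\square$

For finite families in finite dimension, much longer gaps are allowed.

**Theorem 3.3.** *Let $m\ge2$, and let $\omega$ be an ordering of $\{1,\dots,m\}$ in which every index occurs. The following are equivalent.*

*(a) Every index occurs infinitely often, and its successive positions $n_1<n_2<\cdots$ satisfy $n_{i+1}/n_i\to1$.*

*(b) For every finite-dimensional $H$, every $C$, and all averaged $R_1,\dots,R_m:C\to C$ with a common fixed point, $W_\zeta x\to P_\Gamma x$ for all $x\in C$.*

*Proof.* Assume (a), and let $p$ and $\rho$ be as in the proof of Theorem 3.1. Fix $\varepsilon>0$, and take $\delta$ from Lemma 3.2 with $J=\{1,\dots,m\}$. Fix integers $L,M\ge1$, and put $h=\lfloor L/(M\alpha)\rfloor$. By (a), for $\zeta$ close to $1$, each block $\{(b-1)h+1,\dots,bh\}$ with $1\le b\le M$ contains every index.

On block $b$, define $y_0=u_{bh+1}$ and $y_i=T_{bh+1-i}\,y_{i-1}$ for $1\le i\le h$. By nonexpansiveness,

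$$\|y_i-u_{bh+1-i}\|\le2\alpha\rho i\le2\rho L/M.$$

Consequently, the loss on this block satisfies

$$0\le\|y_0-p\|^2-\|y_h-p\|^2\le\|u_{bh+1}-p\|^2-\|u_{(b-1)h+1}-p\|^2+4\rho^2L/M.$$

The losses of the $M$ blocks add up to at most $\rho^2(1+4L)$. So at most $\rho^2(1+4L)/\delta$ blocks have a loss greater than $\delta$. On every other block, Lemma 3.2 gives

$$\langle x-p,u_k-p\rangle\le\rho\operatorname{dist}(u_k,\Gamma)\le\rho(\varepsilon+2\rho L/M).$$

Since $\alpha h\le L/M$ and $\zeta^{Mh}\to e^{-L}$, inequality (3.5) yields

$$\limsup_{\zeta\uparrow1}\|W_\zeta x-p\|^2\le2\rho\Big(\varepsilon+\frac{2\rho L}M\Big)+2\rho^2\Big(\frac{L\rho^2(1+4L)}{M\delta}+e^{-L}\Big).$$

Letting $M\to\infty$, $\varepsilon\to0$ and $L\to\infty$, in this order, proves (b).

Suppose now that (a) fails. Then some index $j$ is absent from $[N,(1+\theta)N]$ for a fixed $\theta>0$ and infinitely many $N$. In $\mathbb R^2$, let $R_j(y,z)=(0,z)$. Let all other $R_i$ be the projection $P_K$ onto $K=\{(y,z):z\ge|y|\}$. For $x=(1,0)$ we have $P_\Gamma x=0$.

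Both mappings preserve the nonnegative quadrant, and there they do not decrease $z$. On that quadrant, $P_K$ preserves $y+z$, and the second coordinate of $P_K(y,z)$ is at least $(y+z)/2$. Writing $u_k=(y_k,z_k)$, we obtain

$$y_{N+1}+z_{N+1}\ge1-\zeta^{\lfloor\theta N\rfloor},\qquad z_1\ge\zeta^{N-1}z_N\ge\tfrac12\zeta^N\big(1-\zeta^{\lfloor\theta N\rfloor}\big).$$

For $\zeta=1-1/N$, the last expression tends to $(1-e^{-\theta})/(2e)>0$. Thus (b) fails. $\square$

We now drop both averagedness and the existence of a common fixed point.

**Theorem 3.4.** *Let $H$ be separable and $C$ bounded. Let $\sigma$ be a measure-preserving transformation of a probability space $(X,\mathbb P)$. For $\xi\in X$, let $T_\xi:C\to C$ be nonexpansive, with $\xi\mapsto T_\xi y$ measurable for each $y\in C$. Let $W^\xi$ be the W-mapping generated by $T_\xi,T_{\sigma\xi},T_{\sigma^2\xi},\dots$.*

*Then, for almost every $\xi$, there is a nonexpansive mapping $\Pi_\xi:C\to C$ such that, for all $x\in C$,*

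$$W^\xi x\to\Pi_\xi x\quad\text{strongly as }a_1\to0\text{ through monotone weights.}$$

*For each $x$, the function $\xi\mapsto\Pi_\xi x$ is the solution of*

$$u(\xi)=T_\xi\,u(\sigma\xi)\quad\text{almost everywhere} \tag{3.7}$$

*that is nearest to the constant $x$ in $L^2(X;H)$.*

*Proof.* The measurable functions $u:X\to C$ form a bounded closed convex subset $\mathcal C$ of $L^2(X;H)$. Since $\sigma$ preserves $\mathbb P$, the formula

$$(\mathcal Tu)(\xi)=T_\xi u(\sigma\xi)$$

defines a nonexpansive self-mapping of $\mathcal C$. Its fixed points are the solutions of (3.7).

Fix $x\in C$, and put $b^\eta(\xi)=W^\xi_\eta x$. The recursion (1.1) says that $b^\eta=(1-\eta)x+\eta\mathcal Tb^\eta$. By Lemma 2.1,

$$b^\eta\to u^*:=P_{F(\mathcal T)}x\quad\text{in }L^2(X;H). \tag{3.8}$$

Choose $\eta_i\uparrow1$ with $\sum_i\mathbb E\|b^{\eta_i}-u^*\|<\infty$. Then $G_i:=\mathbb E[\,\|b^{\eta_i}-u^*\|\mid\mathcal I\,]$ tends to zero almost everywhere.

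For almost every $\xi$, the points $p_k=u^*(\sigma^{k-1}\xi)$ satisfy $p_k=T_{\sigma^{k-1}\xi}\,p_{k+1}$ for all $k$. In the notation of Lemma 3.3, we have $b_k^\eta=b^\eta(\sigma^{k-1}\xi)$. Lemma 2.3 therefore gives $\Delta(\eta_i)=G_i(\xi)$ for all $i$ and almost every $\xi$. By Lemma 3.3, $W^\xi x\to u^*(\xi)$ almost everywhere.

Finally, discard the null sets that belong to a countable dense set of points $x$. Since every $W^\xi$ is nonexpansive, convergence extends to all $x\in C$, and the limit mapping is nonexpansive. $\square$

The null set in Theorem 3.4 may depend on the mappings. On compact sets this dependence can be removed for independent orderings. Let $(q_j)$ be a positive probability vector on a finite or countable alphabet. An ordering is *normal* for $(q_j)$ if every finite word $w_1\cdots w_n$ occurs in it with asymptotic frequency $q_{w_1}\cdots q_{w_n}$.

**Theorem 3.5.** *Let $\omega$ be a normal ordering. For every compact convex set $C\subset H$, every family of nonexpansive mappings $R_j:C\to C$ and every $x\in C$, the point $Wx$ generated by $T_k=R_{\omega_k}$ converges as $a_1\to0$ through monotone weights.*

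*Proof.* We may assume that $H$ is separable. Let $X$ be the space of orderings, with the product measure given by $(q_j)$ and the shift $\sigma$. Put $T_\xi=R_{\xi_1}$, and let $b^\eta$ and $u^*$ be as in (3.8). Let $\nu$ be the law of $u^*$, and let $Y$ be its support. By (3.7) and independence, $\nu=\sum_jq_j(R_j)_*\nu$. Hence $R_jY\subset Y$ for all $j$.

Write $R_w=R_{w_1}\cdots R_{w_n}$ and $d_n(\xi)=\operatorname{diam}R_{\xi_1\cdots\xi_n}Y$. We claim that $\mathbb Ed_n\to0$. Given $\xi_1,\dots,\xi_n$, the conditional law of $u^*$ is $(R_{\xi_1\cdots\xi_n})_*\nu$. By martingale convergence,

$$\mathbb E\iint\|R_{\xi_1\cdots\xi_n}y-R_{\xi_1\cdots\xi_n}y'\|^2\,d\nu(y)\,d\nu(y')=2\,\mathbb E\big\|u^*-\mathbb E[u^*\mid\xi_1,\dots,\xi_n]\big\|^2\to0.$$

For $\varepsilon>0$, compactness gives $m_\varepsilon:=\inf_{y\in Y}\nu(B(y,\varepsilon))>0$. If $d_n(\xi)>3\varepsilon$, nonexpansiveness shows that the double integral is at least $\varepsilon^2m_\varepsilon^2$. So $d_n\to0$ in probability, and the claim follows because $d_n$ is bounded.

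In particular, there are words $w$ for which $\operatorname{diam}R_wY$ is arbitrarily small. Each of them occurs infinitely often in $\omega$. Therefore, for each $k$, the nested compact sets $R_{\omega_k\cdots\omega_n}Y$ shrink to a point $p_k$, and $p_k=T_kp_{k+1}$.

Fix $y_0\in Y$, let $D=\operatorname{diam}C$, and put

$$\varphi_n(\xi)=\|W^\xi_{n,\eta}x-R_{\xi_1\cdots\xi_n}y_0\|+d_n(\xi)+\eta^nD.$$

Then $\|b_k^\eta-p_k\|\le\varphi_n(\sigma^{k-1}\omega)$. The function $\varphi_n$ is bounded and depends only on $\xi_1,\dots,\xi_n$. By normality, its averages along $\omega$ converge to $\mathbb E\varphi_n$. Since $u^*(\xi)\in R_{\xi_1\cdots\xi_n}Y$ almost surely,

$$\Delta(\eta)\le\mathbb E\varphi_n\le\mathbb E\|b^\eta-u^*\|+2\,\mathbb Ed_n+2\eta^nD.$$

Let $n\to\infty$ and then $\eta\uparrow1$. By (3.8), Lemma 3.3 applies, and $Wx\to p_1$. $\square$

For the W-mapping of [2, 3], we obtain the following.

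**Corollary 3.1.** *Let $S_j:C\to C$ be $\kappa_j$-strict pseudo-contractions with $\Gamma=\bigcap_jF(S_j)\ne\emptyset$. Let $t_j\in[\kappa_j,1)$, $T_k=S'_{\omega_k}$ and $x\in C$.*

*(i) If $\inf_j(t_j-\kappa_j)/(1-t_j)>0$ and every index occupies a root-dense set of positions, then $W_\zeta x\to P_\Gamma x$ as $\zeta\uparrow1$.*

*(ii) If $H$ is separable and $\omega$ is a stationary random ordering, then $W_\zeta x$ converges almost surely as $\zeta\uparrow1$.*

*(iii) If, in (ii), $\omega$ is ergodic, $\mathbb P(\omega_1=j)>0$ and $t_j>\kappa_j$ for all $j$, then the limit is $P_\Gamma x$.*

*Proof.* Part (i) follows from (2.3), Lemma 2.2 and Theorem 3.1.

For (ii), put $p=P_\Gamma x$ and apply Theorem 3.4 on $C\cap\overline B(p,\|x-p\|)$.

For (iii), a solution of (3.7) in this set satisfies

$$\|u(\omega)-p\|^2\le\|u(\sigma\omega)-p\|^2-c_{\omega_1}\|u(\sigma\omega)-u(\omega)\|^2,$$

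with $c_{\omega_1}>0$. Taking expectations shows that $u=u\circ\sigma$ almost surely. By ergodicity $u$ is constant, and by (3.7) its value is fixed by every $S_j'$. Among these constants, $p$ is nearest to $x$. $\square$

## 4. APPLICATIONS

**4.1. Split equilibrium and fixed point problems.** Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. Let $F_1$ and $F_2$ be bifunctions on $C$ and $Q$. Assume that they vanish on the diagonal, are monotone, are upper hemicontinuous in the first variable, and are convex and lower semicontinuous in the second.

Their resolvents $T^{F_i}_r$, $r>0$, are then firmly nonexpansive on $H_i$, and $F(T_r^{F_i})$ is the solution set $EP(F_i)$ of the equilibrium problem [21]. Let $S_j:C\to C$ be $\kappa_j$-strict pseudo-contractions. As in [3], assume that

$$\Omega=\{x\in EP(F_1):Ax\in EP(F_2)\}\cap\bigcap_jF(S_j)\neq\emptyset.$$

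Fix $r,s>0$ and $\tau\in(0,1)$, and put $G(y)=(I-T_s^{F_2})Ay$. The self-adaptive step of [3, 22] is the mapping

$$Uy=y-\tau\frac{\|G(y)\|^2}{\|A^*G(y)\|^2}A^*G(y)\quad\text{if }G(y)\ne0,\qquad Uy=y\quad\text{otherwise}.$$

Set $R_1=T_r^{F_1}$, $R_2=U$ and $R_{j+2}=S_j'P_C$, with $t_j=(1+\kappa_j)/2$. Let $\omega_k=j$ when $k$ is an odd multiple of $2^{j-1}$.

**Theorem 4.1.** *For the mappings $T_k=R_{\omega_k}$ and every $x\in H_1$, the sequence $W_{n,\,1-1/\sqrt n}\,x$ converges strongly to $P_\Omega x$.*

*Proof.* Let $Ap\in EP(F_2)$. Since $I-T_s^{F_2}$ is firmly nonexpansive, $\langle A^*G(y),y-p\rangle\ge\|G(y)\|^2$. So $U$ is well defined, $F(U)=A^{-1}(EP(F_2))$, and

$$\|Uy-p\|^2\le\|y-p\|^2-\frac{2-\tau}{\tau}\|y-Uy\|^2.$$

Also $\tau\|G(y)\|\le\|A\|\,\|y-Uy\|$. Hence $I-U$ is demiclosed at zero, by Lemma 2.2 applied to $T_s^{F_2}$.

By (2.3), $S_j'$ is firmly nonexpansive. Thus $R_{j+2}$ is nonexpansive and $\frac12$-strongly quasi-nonexpansive, with fixed point set $F(S_j)$. The index $j$ recurs with constant gap $2^j$. So (C1) and (C2) hold with $\Gamma=\Omega$, and Theorem 3.1 applies. $\square$

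Each approximation is one pass through (1.1). It uses neither $\|A\|$ nor an outer iteration, and it involves only $R_1,\dots,R_{1+\lfloor\log_2n\rfloor}$.

**4.2. Linear and deterministic ergodic theorems.** Lemmas 3.1 and 3.3 and the proof of almost everywhere convergence in Theorem 3.4 are unchanged if the anchor at level $k$ is $x(\sigma^{k-1}\xi)$, for a fixed measurable $x:X\to C$. For linear contractions on a ball and Cesàro weights, the resulting point is

$$\frac1n\sum_{k=0}^{n-1}T_\xi T_{\sigma\xi}\cdots T_{\sigma^{k-1}\xi}\,x(\sigma^k\xi).$$

This recovers the Beck–Schwartz theorem [11] for bounded functions with values in a Hilbert space. When $X$ is a single point, Cesàro weights give Wittmann's theorem [23] for Halpern's iteration with parameters $1/(n+1)$.

## 5. EXAMPLES

**Example 5.1.** Let $E=\{\lfloor i^a\rfloor:i\in\mathbb N\}$ with $a>1$. The gap near $k$ is asymptotic to $ak^{1-1/a}$, so $E$ is root-dense exactly when $a<2$. By Theorem 3.2, placing a mapping at the positions $\lfloor i^{1.99}\rfloor$ preserves Browder's theorem under all the insertions considered there. Placing it at the perfect squares does not. For two averaged mappings in finite dimension, placed on $E$ and on its complement, Theorem 3.3 allows every $a>1$.

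**Example 5.2.** Let $x$ and $v_j$ be unit vectors in $\mathbb R^2$ with $h_j=\langle x,v_j\rangle\ge1/2$, and put $R_jy=\|y\|v_j$. These mappings are nonexpansive. For any $\kappa_j\in[0,1)$, the mapping $S_j=(R_j-\kappa_jI)/(1-\kappa_j)$ is a $\kappa_j$-strict pseudo-contraction, and $S_j'=R_j$ when $t_j=\kappa_j$.

Take any ordering in which two different vectors $v_j$ occur. Then $\Gamma=\{0\}$. Put

$$m_k=\alpha\sum_{l\ge0}\zeta^lh_{\omega_{k+l}},\qquad r_k=\langle u_k,v_{\omega_k}\rangle=\alpha h_{\omega_k}+\zeta\|u_{k+1}\|.$$

Iterating $\|u_k\|\ge r_k$ gives $\|u_k\|\ge r_k\ge m_k\ge1/2$. Also $\|u_k\|\le(r_k^2+\alpha^2)^{1/2}\le r_k+\alpha^2$, and iterating this gives $\|u_k\|\le m_k+\alpha$. Hence

$$W_\zeta x=m_1v_{\omega_1}+O(\alpha).$$

So $W_\zeta x$ never converges to $P_\Gamma x=0$. It converges exactly when the sequence $(h_{\omega_k})$ is Abel summable, so the existence of the limit requires some condition on the ordering. For an independent ordering with law $(q_j)$, the limit in Corollary 3.1(ii) is the random point $\big(\sum_jq_jh_j\big)v_{\omega_1}$, which lies outside $\Gamma$.

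## 6. CONCLUSION

As its weights tend to one, the W-mapping behaves like an ergodic mean of its generating mappings. For uniformly averaged mappings with a common fixed point, it selects the nearest one under a square-root gap condition. For nonexpansive mappings on a bounded set in a separable space, it converges almost surely along stationary sequences.

Two questions remain open here. For a finite family in infinite dimension, root-density is sufficient and condition (a) of Theorem 3.3 is necessary, but we have not found the exact condition. We also have not decided whether compactness can be removed from Theorem 3.5.
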